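# The recurrent weights that make a divisive normalization circuit unconditionally stable

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent circuit is easiest to fit when its stability does not depend on its parameters. Rawat, Heeger and Martiniani proved that ORGaNICs, a cortical circuit model of divisive normalization, has this property when its recurrent weight matrix is the identity. We extend their theorem to an exact classification of recurrent matrices. Let the neurons be grouped into normalization pools, possibly of size one, and allow arbitrary delays in the normalization signal. The circuit has a unique, locally asymptotically stable fixed point for all inputs and parameters if and only if recurrent connections stay within pools and each block $B$ is invertible, with $\|2B-I\|\le1$ and $\langle x,B^2x\rangle\ge\frac12\langle x,Bx\rangle^2$ for all unit vectors $x$. For one pool without delay, the exact condition has $0$ in place of $\frac12$. Both classes contain balls of dimension-independent radius, and hence dense and non-normal matrices. For one pool without delay we also prove global convergence on a class with nonempty interior, which includes every unconditionally stable symmetric matrix.

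## 1 Introduction

Divisive normalization describes the responses of many sensory neurons [2]. ORGaNICs (oscillatory recurrent gated neural integrator circuits) compute it by feedback: inhibitory neurons sum the activity of the principal neurons and lower the gain of their recurrent connections [3, 4]. This feedback is multiplicative and unbounded, so its stability requires proof.

Rawat, Heeger and Martiniani [1] proved that, with identity recurrence, the unique fixed point is locally asymptotically stable for all inputs, time constants and nonnegative normalization weights. Their argument uses a closed form for the fixed point and a reduction to damped oscillators. Neither is available when principal neurons are connected to one another. For other recurrent weights they treated one neuron of each type and left higher dimensions as a conjecture.

Here we determine how far unconditional stability extends (Section 4). The answer depends on which neurons share a normalization pool. If no sharing is imposed, as in the theorem of [1], the admissible matrices are exactly the diagonal ones with entries in $(0,1]$, and they remain stable under arbitrary normalization delays. Neurons that share a pool can be densely connected, and two inequalities describe exactly which connections are allowed. The main step is a bound on a scalar transfer function attached to each pool. It needs neither symmetry nor a formula for the fixed point.

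We then prove global convergence for a single pool (Section 5). We also extend the two-dimensional result of [1] on expansive recurrence to symmetric positive definite matrices of any size and norm.

## 2 Related Work

**Stability of normalization circuits:** The closest result is the theorem of [1]. Morone et al. [5] studied non-identity recurrence by perturbation theory and simulation, and found stability beyond the threshold of the linear network. McClain et al. [6] computed the fixed points and their linear stability for an undriven variant with symmetric weights and one gain unit. To our knowledge, no unconditional stability theorem for a driven, high-dimensional circuit with non-identity recurrence has been published. Contraction certificates for firing-rate and Hopfield networks [7] assume slope-restricted activations and do not cover this model.

**Feedback and matrix methods:** We use the small-gain and passivity principles [8], and the classical link between diagonal dominance and harmless delays [9]. The row-sum bound in Eq. (7) is the one used in Appendix D of [1]. Our uniqueness argument follows Yates [11], and the ring of equal lags in Appendix C is suggested by the secant criterion [10]. Testing accretivity on the span of $x$ and $Qx$, as in Lemma B.1, goes back to Kato [12]. The energies in Appendix E combine the quadratic functions of saddle-point dynamics [13] with the logarithmic functions of population dynamics [14].

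## 3 Model description

We consider ORGaNICs with $n$ neurons of each type,

$$
\begin{aligned}
\tau_{y,i}\,\dot y_i&=-y_i+c_i+\big(1-\sqrt{\lfloor a_i\rfloor}\big)(Ry)_i,\\
\tau_{a,i}\,\dot a_i&=-a_i+v_i+\sum_j W_{ij}\,y_j(t-d_{ij})^2\,\lfloor a_j(t-d_{ij})\rfloor .
\end{aligned}\tag{1}
$$

Here $\lfloor u\rfloor=\max(u,0)$. The time constants and the $v_i$ are positive, the normalization weights $W_{ij}$ and delays $d_{ij}$ are nonnegative, and $c\in\mathbb R^n$ is a constant input. With zero delays this is the model of [1], where $R=\mathbf W_r$, $c=\mathbf b\odot\mathbf z$ and $v=\mathbf b_0^2\odot\boldsymbol\sigma^2$. Norms are Euclidean or spectral, and $\langle\cdot,\cdot\rangle$ is applied only to real vectors.

Fix a partition of the neurons into $K$ *pools*. The parameters are *compatible* with it if $\tau_{y,i},\tau_{a,i},v_i$ depend only on the pool of $i$, and $W_{ij},d_{ij}$ depend only on the pools of $i$ and $j$. The input is never restricted. Subscripts $k,l$ refer to pools, so $w_{kl}$ is a common weight and $y_k,c_k$ are subvectors. Singleton pools impose no restriction. A single pool is the uniform normalization setting of [1, Theorem 4.4].

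We call $R$ *unconditionally stable* for the partition if, for all inputs and compatible parameters with zero delays, Eq. (1) has exactly one fixed point and it is locally asymptotically stable. We add *with delays* if this holds for all compatible delays.

Every fixed point has $a_i\ge v_i>0$, so Eq. (1) is smooth near it and the principle of linearized stability applies [15, Chapter VII]. Call $\lambda$ a *characteristic root* if the linearization has a solution $e^{\lambda t}u$ with $u\ne0$. The fixed point is locally exponentially stable if no root has $\operatorname{Re}\lambda\ge0$. It is unstable if some root has $\operatorname{Re}\lambda>0$.

## 4 Stability analysis of the high-dimensional model with arbitrary recurrent weights

For $0\le\theta\le\frac12$, let $\mathcal C_\theta$ be the class of invertible real square matrices $B$ that satisfy

$$
\|2B-I\|\le1, \tag{2}
$$

$$
\|x\|^2\langle x,B^2x\rangle\ge\theta\,\langle x,Bx\rangle^2\quad\text{for all real }x. \tag{3}
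$$

Condition (2) is equivalent to $\|Bx\|^2\le\langle x,Bx\rangle$ for all $x$, that is, $B$ is firmly nonexpansive. It implies $\|B\|\le1$ and $\|I-B\|\le1$. For $m>0$ put $A(m)=I-B+mB$. Under (2),

$$
\langle x,A(m)x\rangle\ge\min(1,m)\|x\|^2,\qquad \langle A(m)x,Bx\rangle\ge m\|Bx\|^2. \tag{4}
$$

In particular, $sI+A(m)$ is invertible whenever $\operatorname{Re}s\ge0$.

Suppose that $R$ is block diagonal along the pools, with blocks $R_k$ and corresponding matrices $A_k(m)$. At a fixed point, $a_i$ takes a common value $a_k=m_k^2$ on pool $k$, and

$$
A_k(m_k)\,y_k=c_k,\qquad a_k=v_k+\sum_l w_{kl}\,a_l\|y_l\|^2. \tag{5}
$$

We prove the following in Appendix A.

**Theorem 4.1.** *If every block is invertible and satisfies (2), there is exactly one fixed point.*

Now linearize about any fixed point, write $A_k=A_k(m_k)$, and seek a solution proportional to $e^{\lambda t}$ with $\operatorname{Re}\lambda\ge0$. For $i,j$ in pool $k$, subtracting their equations gives $(1+\tau_{a,k}\lambda)(\delta a_i-\delta a_j)=0$. We may therefore write $\delta a_i=a_k\alpha_k$ on that pool. With $\eta_k=\delta y_k$,

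$$
\begin{aligned}
(\tau_{y,k}\lambda I+A_k)\,\eta_k&=-\tfrac12m_k\alpha_kR_ky_k,\\
(1+\tau_{a,k}\lambda)\,a_k\alpha_k&=\sum_l w_{kl}\,a_l\,e^{-\lambda d_{kl}}\big(\|y_l\|^2\alpha_l+2y_l^\top\eta_l\big).
\end{aligned}\tag{6}
$$

Define

$$
\Gamma_l(s)=\frac{m_l\,y_l^\top R_l(sI+A_l)^{-1}y_l}{\|y_l\|^2},\qquad P_{kl}=\frac{w_{kl}\,a_l\|y_l\|^2}{a_k},
$$

with $\Gamma_l=0$ if $y_l=0$. By Eq. (5),

$$
P_{kl}\ge0,\qquad \sum_lP_{kl}=1-\frac{v_k}{a_k}<1. \tag{7}
$$

If the matrices $\tau_{y,k}\lambda I+A_k$ are invertible, we can eliminate $\eta$. Then $\lambda$ is a characteristic root exactly when

$$
(1+\tau_{a,k}\lambda)\,\alpha_k=\sum_lP_{kl}\,e^{-\lambda d_{kl}}\big(1-\Gamma_l(\tau_{y,l}\lambda)\big)\alpha_l,\qquad k=1,\dots,K, \tag{8}
$$

has a nonzero solution. Each block thus enters through one scalar function. The next theorem, proved in Appendix B, controls that function.

**Theorem 4.2.** *Let $\theta\in\{0,\frac12\}$, $B\in\mathcal C_\theta$ and $m>0$, and let $y$ be a real unit vector. Then $\Gamma(s)=m\,y^\top B(sI+A(m))^{-1}y$ satisfies*

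$$
\operatorname{Re}\Gamma(s)\ge\theta\,|\Gamma(s)|^2\qquad\text{for }\operatorname{Re}s\ge0 .
$$

For $\theta=\frac12$ this says $|1-\Gamma|\le1$. If all blocks lie in $\mathcal C_{1/2}$, choose $k$ in Eq. (8) with $|\alpha_k|$ maximal. Then

$$
|\alpha_k|\le|1+\tau_{a,k}\lambda|\,|\alpha_k|\le\Big(\sum_lP_{kl}\Big)|\alpha_k|,
$$

so Eq. (7) forces $\alpha=0$. The fixed point is therefore exponentially stable for all delays.

For one pool without delay, Eq. (8) reduces to

$$
\tau_a\lambda+(1-P_{11})+P_{11}\,\Gamma_1(\tau_y\lambda)=0. \tag{9}
$$

If $R\in\mathcal C_0$, the left side has positive real part for $\operatorname{Re}\lambda\ge0$, and exponential stability follows again.

Each hypothesis used above is necessary. Put $\theta_K=(K-1)/(2K)$. We prove the following in Appendix C.

**Theorem 4.3.** *In each case below, the conclusion holds for some input and compatible parameters.*

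1. *If $R$ is not block diagonal with invertible blocks, there is no fixed point.*
2. *If $R$ is block diagonal and a block violates (2), the undelayed circuit has an unstable fixed point.*
3. *If Theorem 4.1 applies and a block is not in $\mathcal C_{\theta_K}$, the unique fixed point of the undelayed circuit is unstable.*
4. *If Theorem 4.1 applies and a block is not in $\mathcal C_{1/2}$, the unique fixed point is unstable for a suitable delay.*

Together these statements prove our main result.

**Theorem 4.4 (Classification).** *Fix any partition into $K$ pools and any $R\in\mathbb R^{n\times n}$.*

*(a) $R$ is unconditionally stable with delays if and only if it is block diagonal with all blocks in $\mathcal C_{1/2}$.*

*(b) For $K=1$, $R$ is unconditionally stable if and only if $R\in\mathcal C_0$.*

*(c) For every $K$, an unconditionally stable $R$ is block diagonal with all blocks in $\mathcal C_{\theta_K}$.*

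*In (a) and (b), the stability is exponential.*

Since $\theta_K\to\frac12$, the constant $\frac12$ is also sharp without delays. A block $B$ remains unconditionally stable after adding any number of singleton pools with unit recurrence if and only if $B\in\mathcal C_{1/2}$.

For singleton pools, we obtain the exact extension of the theorem of [1].

**Corollary 4.5.** *With no restriction on the parameters, the following are equivalent:*

1. *$R$ is diagonal and $0<R_{ii}\le1$ for all $i$.*
2. *$R$ is unconditionally stable with delays.*
3. *For all inputs and parameters, the undelayed circuit has at least one stable fixed point.*

*Proof.* The scalars in $\mathcal C_{1/2}$ form the interval $(0,1]$, so 1 implies 2, which implies 3. Assume 3. By Theorem 4.3(1), $R$ is diagonal with nonzero entries. If $R_{ii}\notin[0,1]$, take $W=0$ and choose $v_i$ with $1-R_{ii}+R_{ii}\sqrt{v_i}<0$. Every fixed point is then unstable in the direction of $y_i$. ∎

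The rescaling $(y,c,W)\mapsto(\epsilon y,\epsilon c,W/\epsilon^2)$ preserves Eq. (1), so a bound on the input changes nothing. Among matrices of norm one, the conclusion of [1, Conjecture 5.3] therefore holds for the positive diagonal ones and for no others.

Within a pool the admissible class is much larger, as we verify in Appendix D.

**Theorem 4.6.** *(a) A real normal matrix lies in $\mathcal C_\theta$ if and only if each eigenvalue $\nu$ satisfies*

$$
\nu\ne0,\qquad |\nu-\tfrac12|\le\tfrac12,\qquad |\operatorname{Im}\nu|\le\sqrt{1-\theta}\,\operatorname{Re}\nu .
$$

*For a symmetric matrix $B$ this means $0\prec B\preceq I$.*

*(b) If $0<\mu\le1$ and $\|B-\mu I\|\le\min(\mu/\sqrt3,\,1-\mu)$, then $B\in\mathcal C_{1/2}$.*

For example, in any dimension, every matrix within distance $0.36$ of $0.63\,I$ is an admissible block.

## 5 Global stability analysis for a single pool

In this section $K=1$, there is no delay, and the common normalization weight $w$ is positive. Both theorems are proved in Appendix E.

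**Theorem 5.1.** *Suppose $R^{-1}=S+N$, where $S$ is symmetric, $N$ is antisymmetric, and*

$$
\|N\|\le\tfrac14,\qquad S\succeq(1+2\|N\|)\,I .
$$

*For all inputs and parameters, the unique fixed point is locally exponentially stable and attracts every solution in $\mathbb R^{2n}$.*

The case $N=0$ is $0\prec R\preceq I$. For symmetric recurrence in one pool, unconditional local stability is therefore equivalent to unconditional global stability.

Expansive recurrence can create several fixed points [1, Theorem 5.2]. One of them remains stable, and the circuit reaches it from rest.

**Theorem 5.2.** *Let $R$ be symmetric positive definite with largest eigenvalue $r>1$, and put $m_0=1-1/r$. Suppose $c$ is not orthogonal to the eigenspace of $r$. Then exactly one fixed point $(y_s,m_s^2\mathbf 1)$ has $m_s>m_0$. It is locally exponentially stable and attracts every solution starting at $y=0$, $a=a_0\mathbf 1$ with $a_0>0$. If $m_s+\sqrt v>2m_0$, and in particular if $\sqrt v\ge m_0$, it attracts every solution.*

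## 6 Discussion

**Summary:** The identity matrix belongs to an explicit class of unconditionally stable recurrent matrices. Each condition defining the class excludes a different failure. Connections between pools, or a singular block, allow activity that inhibition cannot suppress. Violating (2) allows non-oscillatory growth. Violating (3) allows a growing oscillation.

**Parameter constraints:** The conditions involve only the recurrent matrix. Theorem 4.6(b) enforces them with one spectral norm bound per pool. All other compatible parameters can then vary freely.

**Limitations:** For a fixed $K\ge2$, without delays and with nonsymmetric blocks, a gap remains between the necessary constant $\theta_K$ and the sufficient constant $\frac12$. Inputs are constant, and delays occur only in the normalization pathway. The global results concern one undelayed pool.

**Future work:** We do not know whether Theorem 5.1 extends to all of $\mathcal C_0$.

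## A Existence and uniqueness of the fixed point

*Proof of Theorem 4.1.* Put $\phi_l(a)=a\,\|A_l(\sqrt a)^{-1}c_l\|^2$. Eq. (5) is equivalent to

$$
a_k=v_k+\sum_lw_{kl}\,\phi_l(a_l).
$$

Consider one block $B$, with $m=\sqrt a$ and $y=A(m)^{-1}c$. Eq. (4) and Cauchy–Schwarz give $m\|Bx\|\le\|A(m)x\|$ for all $x$. Taking $x=y$ shows $\phi\le\|B^{-1}\|^2\|c\|^2$. Brouwer's theorem now gives a solution in the box $\prod_k[v_k,\,v_k+\sum_lw_{kl}\sup\phi_l]$.

If $c\ne0$, put $\xi=A(m)^{-1}y$. Then $dy/dm=-B\xi$, so

$$
\frac{d\log\phi}{d\log a}=1-\frac{m\langle y,B\xi\rangle}{\|y\|^2}.
$$

This lies in $[0,1]$, because $\langle y,B\xi\rangle\ge0$ by Eq. (4) and $m\|B\xi\|\le\|y\|$. Hence $\phi(a')\le\rho\,\phi(a)$ whenever $\rho\ge1$ and $a'\le\rho a$. The same is trivially true if $c=0$.

Suppose $a$ and $a'$ are distinct solutions. After exchanging them if necessary, $\rho=\max_ka_k'/a_k>1$. Then $a_k'\le v_k+\rho(a_k-v_k)<\rho a_k$ for every $k$, a contradiction. ∎

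## B Gain theorem

### B.1 A vector inequality

**Lemma B.1.** *Let $Q$ be a real matrix with $\langle x,Qx\rangle>0$ for all $x\neq0$, satisfying (3) with $\theta=\frac12$. If $y=x+Q^2x$, then*

$$
\Delta:=\|y\|^4-\langle y,x\rangle^2-\langle y,Qx\rangle^2\ge0 .
$$

*Proof.* Assume $x\ne0$. Then $\langle x,Q^2x\rangle>0$ by (3), and we rescale $x$ to make it equal to $1$. Put

$$
g=\|x\|,\quad h=\|Q^2x\|,\quad p=\frac{\langle x,Qx\rangle}{g},\quad q=\frac{\langle Qx,Q^2x\rangle}{h},\quad r=q^2 .
$$

Condition (3) gives $0<p\le\sqrt2$, and Cauchy–Schwarz gives $0<q\le\|Qx\|$. For every real $t$,

$$
0\le\langle x+tQx,\,Q(x+tQx)\rangle=gp+(1+\|Qx\|^2)\,t+hq\,t^2 .
$$

The discriminant is nonpositive, so $(1+r)^2\le4ghpq\le4\sqrt{2r}\,gh$. Thus

$$
gh\ge L:=\frac{(1+r)^2}{4\sqrt{2r}}\ge\sqrt{r/2}.
$$

We have $\|y\|^2=g^2+h^2+2$, $\langle y,x\rangle=g^2+1$ and $0<\langle y,Qx\rangle\le\sqrt2\,g+qh$. Therefore

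$$
\begin{aligned}
\Delta&\ge(h^2+1)(2g^2+h^2+3)-(\sqrt2\,g+qh)^2\\
&=\big[2(gh)^2-2\sqrt{2r}\,gh\big]+3+\big[h^4-(r-4)h^2\big].
\end{aligned}
$$

The first bracket increases with $gh$ on $[\sqrt{r/2},\infty)$, so we may replace $gh$ by $L$. The second is at least $-\frac14\max(r-4,0)^2$. Multiplying by $16r$ gives

$$
16r\Delta\ge(1+r)^4-8r(1+r)^2+48r-4r\max(r-4,0)^2=1+r f(r),
$$

where

$$
f(r)=4+(r-4)(r^2-10)-4\max(r-4,0)^2 .
$$

It remains to check that $f$ is positive.

- If $r\le\sqrt{10}$, then $f(r)\ge4$.
- If $\sqrt{10}\le r\le4$, then $(4-r)(r-\sqrt{10})\le\frac14$ and $r+\sqrt{10}\le8$, so $f(r)\ge2$.
- If $r\ge4$, then $f(r)=4+(r-4)\big((r-2)^2+2\big)\ge4$. ∎

### B.2 Proof of Theorem 4.2

Write $A=A(m)$, which commutes with $B$. We apply the maximum and minimum principles on the right half-plane, whose boundary is the imaginary axis together with $\infty$.

**Case $m\le1$.** The identity $4(B-B^2)=I-(2B-I)^2$ and (2) give $\langle x,(B-B^2)x\rangle\ge0$. Since $BA=(1-m)(B-B^2)+mB$, it follows that

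$$
\langle x,BAx\rangle\ge m\|Bx\|^2 .
$$

For real $\omega$ put $x=(A^2+\omega^2I)^{-1}y$. Then

$$
\Gamma(\mathrm i\omega)=m\langle y,BAx\rangle-\mathrm i\,m\omega\langle y,Bx\rangle .
$$

Using Eq. (4) at the vector $Ax$, the preceding bound, and $\|y\|=1$, we obtain

$$
\begin{aligned}
\operatorname{Re}\Gamma(\mathrm i\omega)&=m\langle A^2x,BAx\rangle+m\omega^2\langle x,BAx\rangle\\
&\ge m^2\|BAx\|^2+m^2\omega^2\|Bx\|^2\ge|\Gamma(\mathrm i\omega)|^2 .
\end{aligned}
$$

Equivalently, $|1-2\Gamma|\le1$ on the axis. The rational function $\Gamma$ has no pole in the closed half-plane and vanishes at infinity, so this bound holds throughout the half-plane.

**Case $m>1$.** Put $Q=(m-1)B$ and $H(\zeta)=y^\top Q(\zeta I+Q)^{-1}y$. Since $A=I+Q$,

$$
\Gamma(s)=\frac{m}{m-1}\,H(s+1).
$$

Invertibility and (2) give $\langle x,Qx\rangle>0$ for $x\ne0$. The eigenvalues of $Q$ thus have positive real part, and $H$ has no pole in the closed half-plane.

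For $\omega>0$, put $Q_\omega=Q/\omega$ and $x=(I+Q_\omega^2)^{-1}y$. Condition (3) is invariant under scaling, so it holds for $Q_\omega$. Direct computation gives

$$
\operatorname{Re}H(\mathrm i\omega)=\langle x,Q_\omega^2x\rangle+\|Q_\omega^2x\|^2>0,\qquad
1-H(\mathrm i\omega)=\langle y,x\rangle+\mathrm i\langle y,Q_\omega x\rangle .
$$

If $\theta=\frac12$, Lemma B.1 gives $|1-H(\mathrm i\omega)|\le1$. Also $H(0)=1$ and $H(-\mathrm i\omega)=\overline{H(\mathrm i\omega)}$. For either value of $\theta$, we therefore have $\operatorname{Re}H>0$ and $\operatorname{Re}(1/H)\ge\theta$ on the whole axis. Since $H(\infty)=0$, the strong minimum principle gives $\operatorname{Re}H>0$ in the open half-plane too.

At infinity, $H(\zeta)=\kappa/\zeta+O(\zeta^{-2})$, where $\kappa=\langle y,Qy\rangle\in(0,m-1]$. Hence $1/H(\zeta)-\zeta/\kappa$ has no pole in the closed half-plane or at infinity. Its real part is at least $\theta$ on the axis, and so throughout the half-plane. Taking $\zeta=s+1$ gives

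$$
\operatorname{Re}\frac1{\Gamma(s)}\ge\frac{m-1}{m}\Big(\theta+\frac1{m-1}\Big)=\theta+\frac{1-\theta}{m}\ge\theta .
$$

Multiplying by $|\Gamma(s)|^2$ completes the proof. ∎

## C Necessity of the conditions

We prove the four parts of Theorem 4.3 in order. Unspecified weights and delays are $0$, and unspecified time constants are $1$.

### C.1 Block structure and invertibility

Suppose there are a pool $k$ and a vector $u\in\mathbb R^n$ with $u_k\ne0$ and $(Ru)_k=0$. Take $c=u$, $w_{kk}=\|u_k\|^{-2}$ and $v_l=1$ for $l\ne k$. Let $R_k$ be the $k$th diagonal block. The polynomial $\det(I+(m-1)R_k)$ equals $1$ at $m=1$, so we can choose $v_k$ such that it has no zero with $m\ge\sqrt{v_k}$.

At a fixed point we would have $a_l=1$ and $y_l=u_l$ for $l\ne k$. The equation for pool $k$ would read

$$
\big(I+(m_k-1)R_k\big)(y_k-u_k)=0,\qquad m_k\ge\sqrt{v_k}.
$$

Thus $y_k=u_k$, and then $a_k=v_k+a_k$, which is impossible.

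Consequently, if a fixed point always exists, then $\{u:(Ru)_k=0\}\subseteq\{u:u_k=0\}$ for every $k$. If pool $k$ has $n_k$ neurons, the first space has dimension at least $n-n_k$ and the second has dimension exactly $n-n_k$. They are therefore equal. This says that the off-diagonal blocks in block row $k$ vanish and that $R_k$ is invertible. ∎

### C.2 Condition (2)

From now on $R$ is block diagonal. Any numbers $m_k>0$, unit vectors $y_k$, and nonnegative matrix $P$ with row sums below $1$ occur at a fixed point. Indeed, Eq. (5) holds with

$$
c_k=A_k(m_k)y_k,\qquad w_{kl}=P_{kl}\frac{m_k^2}{m_l^2},\qquad v_k=m_k^2\Big(1-\sum_lP_{kl}\Big).
$$

The functions $\Gamma_l$ do not depend on $P$, so we may choose $P$ last. Let $B=R_1$ be the offending block. In every other pool take $m_l=1$ and any unit vector $y_l$.

If (2) fails, some $\xi$ has $\langle\xi,B\xi\rangle<\|B\xi\|^2$. Choose $m_1>0$ so small that $\langle A_1\xi,B\xi\rangle<0$, avoiding the finitely many values at which $A_1$ is singular. With $y_1=A_1\xi/\|A_1\xi\|$ we get $\Gamma_1(0)<0$.

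If $A_1$ has a negative eigenvalue, take $P=0$. Eq. (6) then has a positive root with $\alpha=0$.

Otherwise $\lambda I+A_1$ is invertible for all real $\lambda\ge0$. Choose $P_{11}\in(0,1)$ with $P_{11}(1-\Gamma_1(0))>1$. The function

$$
1+\lambda-P_{11}\big(1-\Gamma_1(\lambda)\big)
$$

is continuous on $[0,\infty)$, is negative at $0$, and tends to $+\infty$. It has a positive zero, which is a characteristic root by Eq. (8). ∎

### C.3 Condition (3) without delays

Now all blocks are invertible and satisfy (2). Suppose a unit vector $y_1$ violates (3) for $B=R_1$ and a given $\theta$. As $s\to\infty$,

$$
\Gamma_1(s)=\frac{g_1}{s}-\frac{g_2}{s^2}+O(s^{-3}),
$$

where

$$
g_1=m_1\langle y_1,By_1\rangle>0,\qquad g_2=m_1\langle y_1,(B-B^2)y_1\rangle+m_1^2\langle y_1,B^2y_1\rangle .
$$

Fix $m_1$ so large that $g_2<\theta g_1^2$.

Take $\theta=\theta_K$. The binomial expansion of the principal root gives

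$$
\big(1-\Gamma_1(\mathrm i\omega)\big)^{1/K}=1+\frac{\mathrm i\,g_1}{K\omega}+\frac{\theta_Kg_1^2-g_2}{K\omega^2}+O(\omega^{-3}).
$$

Fix $\omega$ so large that the real part exceeds $1$ and the imaginary part is positive. Define, near $\mathrm i\omega$,

$$
Z(\lambda)=\prod_{l=1}^K\big(1-\Gamma_l(\tau_{y,l}\lambda)\big)^{1/K}.
$$

For $l\ge2$ the $l$th factor tends to $1$ as $\tau_{y,l}\to\infty$. Choose these time constants so that $\operatorname{Re}Z(\mathrm i\omega)>1$ and $\operatorname{Im}Z(\mathrm i\omega)>0$.

For $\lambda=\epsilon+\mathrm i\omega$, write $Z(\lambda)=\beta_0+\beta_1\lambda$ with $\beta_0,\beta_1$ real. By continuity, we can fix $\epsilon>0$ with $\beta_0>1$ and $\beta_1>0$. Connect the pools in a ring by setting $P_{k,k+1}=1/\beta_0$, with indices modulo $K$, and set every $\tau_{a,k}=\beta_1/\beta_0$. Eq. (8) becomes

$$
Z(\lambda)\,\alpha_k=\big(1-\Gamma_{k+1}(\tau_{y,k+1}\lambda)\big)\alpha_{k+1}.
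$$

The product of the coefficients on the right is $Z(\lambda)^K\ne0$, so there is a nonzero solution. Hence $\lambda$ is a characteristic root with positive real part. ∎

### C.4 Condition (3) with a delay

Choose $m_1$ as in C.3, now with $\theta=\frac12$. For large $\omega$,

$$
|1-\Gamma_1(\mathrm i\omega)|^2=1+\frac{g_1^2-2g_2}{\omega^2}+O(\omega^{-3})>1 .
$$

Fix such an $\omega$. Take $\tau_{a,1}$ so small that $F(\lambda)=(1-\Gamma_1(\lambda))/(1+\tau_{a,1}\lambda)$ has $|F(\mathrm i\omega)|>1$. Near $\mathrm i\omega$, choose a branch of $\log F$ with positive imaginary part. For $\lambda=\epsilon+\mathrm i\omega$ with small $\epsilon>0$, we then have $\log F(\lambda)=\beta_0+\beta_1\lambda$ with $\beta_0,\beta_1>0$. With $P_{11}=e^{-\beta_0}$ and $d_{11}=\beta_1$, the vector $\alpha=(1,0,\dots,0)$ solves Eq. (8). ∎

## D Examples of admissible matrices

*Proof of Theorem 4.6.* (a) For normal $B$, invertibility and (2) are the first two eigenvalue conditions. Minimizing over $t$ shows that (3) is equivalent to

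$$
\langle x,(B^2-2\theta tB+\theta t^2I)x\rangle\ge0\quad\text{for all real }x\text{ and }t .
$$

By normality, this means $\operatorname{Re}(\nu^2-2\theta t\nu+\theta t^2)\ge0$ for every eigenvalue $\nu$ and every $t$. The minimum over $t$ is $(1-\theta)(\operatorname{Re}\nu)^2-(\operatorname{Im}\nu)^2$.

(b) We have $\|B-\frac12I\|\le|\mu-\frac12|+\min(\mu,1-\mu)=\frac12$, which is (2). Write $B=\mu(I+X)$ with $\|X\|^2\le\frac13$, so that $B$ is invertible. For a unit vector $x$ put $h=\langle x,Xx\rangle$. Both $Xx$ and $X^\top x$ have component $h$ along $x$, and their orthogonal components have squared norm at most $\frac13-h^2$. Hence $\langle x,X^2x\rangle\ge2h^2-\frac13$, and

$$
\langle x,B^2x\rangle-\tfrac12\langle x,Bx\rangle^2\ge\tfrac16\mu^2(1+3h)^2\ge0 .
$$

This is (3) with $\theta=\frac12$. ∎

## E Energy of a single pool

Rescaling $y$ and $c$, we assume $w=1$. Let $(y_s,a_s\mathbf 1)$ be a fixed point, with $m_s=\sqrt{a_s}$, and put $A(m)=I-R+mR$. Then $A(m_s)y_s=c$ and $v/a_s+\|y_s\|^2=1$. For a scalar $a>0$ define

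$$
U(a)=\int_{a_s}^a\frac{\sqrt u-m_s}{u}\,du,\qquad \psi(a)=v\,(\sqrt a-m_s)\Big(\frac1{a_s}-\frac1a\Big).
$$

Both are positive for $a\ne a_s$, and $U\to\infty$ as $a\to0$ or $a\to\infty$. If $\tau_a\dot a=v-a+a\|y\|^2$ and $m=\sqrt a$, then

$$
\tau_a\dot U=-\psi(a)+(m-m_s)\big(\|y\|^2-\|y_s\|^2\big). \tag{10}
$$

**Lemma E.1.** *Assume $\langle x,Rx\rangle\ge0$ for all $x$. Let $T$ be symmetric positive definite, with $TRy_s=y_s$ and $\langle e,TRe\rangle\ge\frac12\|e\|^2$ for all $e$. Put*

$$
D(m,e)=\langle e,TA(m)e\rangle+\tfrac12(m_s-m)\|e\|^2 .
$$

*If $D(\sqrt v,e)>0$ for all $e\ne0$, then every solution converges to the fixed point.*

*Proof.* The differences $a_i-a_1$ between inhibitory neurons decay as $\exp(-t/\tau_a)$. Write $a=a_1$ and $m=\sqrt{\lfloor a\rfloor}$. Since $|\sqrt{\lfloor a_i\rfloor}-m|\le|a_i-a|^{1/2}$,

$$
\tau_y\dot y=c-A(m)y+\rho_y,\qquad \tau_a\dot a=v-a+\lfloor a\rfloor\|y\|^2+\rho_a,
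$$

where $\|\rho_y\|\le\epsilon(t)\|y\|$, $|\rho_a|\le\epsilon(t)\|y\|^2$ and $\epsilon(t)=C\exp(-t/(2\tau_a))$. Because $\langle y,A(m)y\rangle\ge-\|R\|\|y\|^2$, the norm of $y$ grows at most exponentially. The equation for $a$ has linear growth in $a$, so solutions exist for all $t\ge0$.

The function $D$ is nondecreasing in $m$. By continuity, there are $m_-\in(0,\sqrt v)$ and $\delta>0$ such that $D(m,e)\ge\delta\|e\|^2$ for all $m\ge m_-$. Eq. (1) gives $\tau_a\dot a\ge v-a$, so $m\ge m_-$ for all large $t$. We consider only such times.

Put $e=y-y_s$ and $V=\tau_y\langle e,Te\rangle+\tau_aU(a)$. We have

$$
\tau_y\dot e=-A(m)e-(m-m_s)Ry_s+\rho_y .
$$

Use Eq. (10), $TRy_s=y_s$ and $\|y\|^2-\|y_s\|^2=2\langle e,y_s\rangle+\|e\|^2$. The terms containing $\langle e,y_s\rangle$ cancel, leaving

$$
\begin{aligned}
\dot V&=-2D(m,e)-\psi(a)+2\langle Te,\rho_y\rangle+U'(a)\rho_a\\
&\le-2\delta\|e\|^2-\psi(a)+C'\epsilon(t)(1+V).
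\end{aligned}
$$

The last step uses that $U'$ is bounded on $[m_-^2,\infty)$.

Since $\epsilon$ is integrable, Grönwall's inequality bounds $V$. Hence the solution and its derivative are bounded, and $2\delta\|e\|^2+\psi(a)$ is integrable in time. This function is also uniformly continuous, so it tends to zero. Thus $y\to y_s$ and every $a_i\to a_s$. ∎

*Proof of Theorem 5.1.* Substituting $x=R^{-1}\xi$ shows that $S\succeq I$ is equivalent to (2). Substituting $x=R^{-2}\xi$ gives

$$
\langle x,R^2x\rangle=\|S\xi\|^2-\|N\xi\|^2\ge0 .
$$

So $R\in\mathcal C_0$, and Theorem 4.4(b) gives uniqueness and local exponential stability.

Choose a unit vector $u$ of which $Ry_s$ is a multiple. Put $X=(Nu)u^\top+u(Nu)^\top$ and $T=S+X$. Since $Nu\perp u$, we have $Xu=Nu$ and $\|X\|\le\|N\|$. Therefore $T$ is symmetric positive definite, $TRy_s=y_s$, and $\|T-R^{-1}\|\le2\|N\|$. Using $\|R\|\le1$ and $\|I-R\|\le1$,

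$$
\langle e,TRe\rangle\ge(1-2\|N\|)\|e\|^2\ge\tfrac12\|e\|^2,
$$

$$
\langle e,T(I-R)e\rangle\ge\langle e,(S-I)e\rangle-2\|N\|\|e\|^2\ge0 .
$$

It follows that $D(m,e)\ge\frac12m_s\|e\|^2$ for all $m\ge0$, and Lemma E.1 applies. ∎

*Proof of Theorem 5.2.* Let $j$ index an orthonormal eigenbasis of $R$, with eigenvalues $r_j>0$. For $m>m_0$ the matrix $A(m)$ is positive definite, and the fixed point equation is

$$
\frac v{m^2}+\sum_j\frac{c_j^2}{(1-r_j+r_jm)^2}=1 .
$$

On $(m_0,\infty)$ the left side decreases strictly from $+\infty$ to $0$, so there is exactly one solution $m_s$.

Put $\kappa_j=1-r_j+r_jm_s>0$. The function $\Gamma_1(s)$ is a nonnegative combination of the functions $1/(s+\kappa_j)$. Its real part is thus nonnegative for $\operatorname{Re}s\ge0$, and Eq. (9) gives local exponential stability.

With $T=R^{-1}$ we have $TR=I$ and

$$
D(m,e)\ge\Big(\frac{m+m_s}{2}-m_0\Big)\|e\|^2 .
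$$

Lemma E.1 therefore gives global attraction when $m_s+\sqrt v>2m_0$.

Finally, start from $y=0$ with all $a_i=a_0>0$. The $a_i$ keep a common positive value $a=m^2$. If $c_j=0$, then $y_j$ stays zero. Otherwise $x_j=y_j/y_{s,j}$ satisfies

$$
\tau_y\dot x_j=\kappa_j(1-x_j)-r_j(m-m_s)x_j,
$$

so $x_j>0$ for $t>0$. Summing over these $j$, define

$$
V=\tau_aU(a)+\tau_y\sum_j\frac{y_{s,j}^2}{r_j}\Big(\frac{x_j^2-1}{2}-\log x_j\Big).
$$

Its sublevel sets are compact in the region where $a$ and all the $x_j$ are positive. By Eq. (10),

$$
\dot V=-\psi(a)-\sum_j\frac{\kappa_j\,y_{s,j}^2}{r_j}\,\frac{(x_j-1)^2(x_j+1)}{x_j}.
$$

This is negative except at the fixed point, so the solution converges to it. ∎
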